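# An elementary proof of the Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We give a short proof of the exponential inequality of Bitouzé, Laurent and Massart for the Kaplan–Meier estimator, including its maximal form, with explicit constants. The data are i.i.d. and independently right censored, and the two underlying distributions are arbitrary. A last crossing argument shows that the weighted error of the estimator never exceeds the Kuiper statistic of an ordinary real sample. The method of bounded differences then applies. The same bound holds when the censoring distribution in the weight is estimated.

*Key words:* Kaplan–Meier estimator, right censoring, exponential inequality, Kuiper statistic, bounded differences

**RÉSUMÉ.** – Nous donnons une preuve courte, avec des constantes explicites, de l'inégalité de Bitouzé, Laurent et Massart et de sa forme maximale, pour des données i.i.d. soumises à une censure à droite indépendante. L'erreur pondérée de l'estimateur de Kaplan–Meier est majorée par la statistique de Kuiper d'un échantillon réel, à laquelle s'applique la méthode des différences bornées. La borne subsiste lorsque le poids est estimé.

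## 1. INTRODUCTION

Let $F_n$ be the empirical distribution function of $n$ independent observations with distribution function $F$. The inequality of Dvoretzky, Kiefer and Wolfowitz (DKW) [2], with the constant found by Massart [9], reads

$$\mathbb P\big(\sqrt n\,\|F_n-F\|_\infty>\lambda\big)\le 2\,e^{-2\lambda^2},\qquad \lambda>0 .$$

This paper is about its counterpart for censored observations.

The following model is in force throughout. The lifetimes $(X_i)$ and the censoring times $(Y_i)$ are two independent sequences of i.i.d. nonnegative random variables. Their distribution functions $F$ and $G$ are arbitrary and may have common atoms. The data are

$$Z_i=(W_i,\delta_i),\qquad W_i=X_i\wedge Y_i,\qquad \delta_i=\mathbf 1_{\{X_i\le Y_i\}},\qquad 1\le i\le n .$$

Rank them by increasing $W_i$. At equal times, put deaths ($\delta_i=1$) first, and break the remaining ties arbitrarily. If $r_i$ is the rank of $Z_i$, the Kaplan–Meier estimators [7] of $F$ and $G$ are given by

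$$1-\widehat F_n(x)=\prod_{i:\,W_i\le x,\ \delta_i=1}\frac{n-r_i}{n-r_i+1},\qquad 1-\widehat G_n(x)=\prod_{i:\,W_i\le x,\ \delta_i=0}\frac{n-r_i}{n-r_i+1}. \tag{1}$$

Földes and Rejtő [3] bounded the deviations of $\widehat F_n-F$ up to a fixed time, with an exponent that depends on the probability of being still at risk at that time. Bitouzé, Laurent and Massart [1] obtained a distribution free bound on the whole line, with the same leading exponent as the DKW inequality:

$$\mathbb P\big(\sqrt n\,\|(1-G)(\widehat F_n-F)\|_\infty>\lambda\big)\le 2.5\,e^{-2\lambda^2+C\lambda}, \tag{2}$$

where $C$ is an unspecified absolute constant. Wellner [16] later gave an upper bound for $C$, which is large according to the account in Goldberg [5]. Goldberg used (2) to derive Hoeffding and Bernstein type inequalities for censored data.

We prove (2) in the following explicit form.

**THEOREM 1.** – *In the model above, for all $n\ge1$ and $\lambda>0$,*

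$$\mathbb P\big(\sqrt n\,\|(1-G)(\widehat F_n-F)\|_\infty>\lambda\big)\le e^{-2\lambda^2+8\lambda}.$$

The argument also gives the maximal version of (2), which is Theorem 2 of [1]. It allows $G$ to be replaced by $\widehat G_n$, which answers a question raised in [1, Section 5.1].

The proof in [1] follows an idea of van der Laan [14]. The Duhamel equation expresses the error through an empirical process indexed by an infinite dimensional class of influence functions. The bracketing entropy of this class is deduced from that of monotone functions, and the process is controlled by chaining with adaptive truncation.

We keep from [1] the plan of dominating the error by the supremum of an empirical process. Our observation is that, once deaths and censorings are placed on opposite sides of the origin, the indicators of intervals suffice as the index class, with no loss in the constant. This was suggested by the level sets of the functions $J_{K,x}$ in [1, Section 4.1], but it has a direct proof by one integration by parts. We are not aware of an earlier statement of this comparison. It removes the need for the Duhamel equation, influence functions, entropy and chaining. The remaining arguments are classical and are credited where they appear. Beyond elementary facts, the proof quotes only Hoeffding's lemma and Doob's maximal inequality. It does not use the DKW inequality.

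Section 2 contains the statements on the Kaplan–Meier estimator, and Section 3 the bound for intervals. All of them are proved in Section 4. Section 5 discusses confidence bands and constants.

## 2. EXPONENTIAL INEQUALITY AND PATHWISE BOUND FOR THE KAPLAN–MEIER ESTIMATOR

### 2.1. A maximal inequality

Write $a_+=a\vee0$ and

$$R(x)=1-G(x-)=\mathbb P(Y_1\ge x),\qquad \widehat R_n(x)=1-\widehat G_n(x-).$$

Both functions are nonincreasing, left-continuous and $[0,1]$ valued.

**THEOREM 2.** – *In the model of Section 1, for all $n\ge1$ and $\lambda>0$,*

$$\mathbb P\Big(\max_{1\le k\le n}\frac k{\sqrt n}\,\big\|(R\vee\widehat R_k)(\widehat F_k-F)\big\|_\infty\ge\lambda\Big)\le e^{-2(\lambda-2)_+^2}\le e^{-2\lambda^2+8\lambda}. \tag{3}$$

*Remark 1.* – Theorem 2 of [1] has the smaller weight $R$ and the right-hand side of (2), so it is contained in (3).

As in [1], the maximum over $k$ leads to a bounded law of the iterated logarithm (LIL).

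**COROLLARY 1.** – *In the same model, almost surely,*

$$\limsup_{n\to\infty}\frac{\sqrt n\,\|(R\vee\widehat R_n)(\widehat F_n-F)\|_\infty}{\sqrt{2\ln\ln n}}\le\frac12 .$$

### 2.2. Connection with empirical processes: the Kuiper statistic

Let $\mathrm P$ be the law of $Z_1$ on $[0,\infty)\times\{0,1\}$, and let $\mathrm P_n$ be the empirical measure of $Z_1,\dots,Z_n$. We map the sample space into the real line by

$$V(w,1)=w,\qquad V(w,0)=-1-w .$$

The shift by $1$ only serves to separate the two kinds of observation at time $0$.

**THEOREM 3.** – *For every $n\ge 1$ and every value of the sample,*

$$\big\|(R\vee\widehat R_n)(\widehat F_n-F)\big\|_\infty\le K_n:=\sup_I\big|\mathrm P_n(V\in I)-\mathrm P(V\in I)\big|, \tag{4}$$

*where $I$ ranges over the intervals of $\mathbb R$.*

The quantity $K_n$ is the statistic of Kuiper [8] for the i.i.d. real variables $V(Z_i)$. Censoring plays no part in bounding it.

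## 3. AN EXPONENTIAL BOUND FOR THE EMPIRICAL PROCESS ON INTERVALS

Let $V_1,V_2,\dots$ be i.i.d. real random variables with any distribution, and set

$$\Delta_k=\sup_I\Big|\sum_{i=1}^k\big(\mathbf 1_I(V_i)-\mathbb P(V_1\in I)\big)\Big|,$$

where $I$ ranges over all intervals. The indicator of any interval is a pointwise limit of indicators of intervals $(a,b]$ with rational endpoints. The supremum may therefore be restricted to this countable family, and $\Delta_k$ is measurable.

**THEOREM 4.** – *For all $n\ge1$ and $\lambda>0$,*

$$\mathbb P\Big(\max_{1\le k\le n}\Delta_k\ge\lambda\sqrt n\Big)\le e^{-2(\lambda-2)_+^2}.$$

This is a standard application of McDiarmid's method of bounded differences [10]. We bound the mean by introducing a second sample, as in Vapnik and Chervonenkis [15], and counting paths, as in Gnedenko and Korolyuk [4].

## 4. PROOFS

### 4.1. Proof of Theorems 1 and 2

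Take $V_i=V(Z_i)$, so that $\Delta_k=kK_k$. Theorems 3 and 4 give the first inequality in (3). The second holds because $(\lambda-2)_+^2\ge\lambda^2-4\lambda$ for $\lambda>0$. Theorem 1 follows by keeping only $k=n$, since $1-G\le R$. □

### 4.2. Proof of Theorem 3

Let $(F_0,R_0,Q_0)$ and $(F_1,R_1,Q_1)$ denote the two triples $(F,R,\mathrm P)$ and $(\widehat F_n,\widehat R_n,\mathrm P_n)$, *in either order*. For real $s\le x$, define two disjoint subsets of the sample space:

$$A_s=\{\delta=1,\ w\le s\}\cup\{\delta=0,\ w<s\},\qquad B_{s,x}=\{\delta=1,\ s<w\le x\}.$$

#### 4.2.1. Two identities

For $j=0,1$,

$$1-Q_j(A_s)=(1-F_j(s))\,R_j(s),\qquad Q_j(B_{s,x})=\int_{(s,x]}R_j\,dF_j . \tag{5}$$

These relations are classical (see Peterson [11] and Satten and Datta [13]). We check them with ties allowed.

For the true triple they follow from independence, because

$$\{Z_1\notin A_s\}=\{X_1>s,\ Y_1\ge s\},\qquad \{Z_1\in B_{s,x}\}=\{s<X_1\le x,\ Y_1\ge X_1\}.$$

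For the empirical triple, (1) shows that $(1-\widehat F_n(s))\widehat R_n(s)$ is the product of the factors $(n-r_i)/(n-r_i+1)$ over the observations in $A_s$. These observations have ranks $1,\dots,n\mathrm P_n(A_s)$, so the product telescopes to $1-\mathrm P_n(A_s)$. This is the first identity. In the same way,

$$(1-\widehat F_n(s-))\,\widehat R_n(s)=1-\mathrm P_n(w<s).$$

Subtracting the first identity from this one gives

$$\widehat R_n(s)\big(\widehat F_n(s)-\widehat F_n(s-)\big)=\mathrm P_n(\delta=1,\ w=s)\qquad\text{for every } s.$$

Since $\widehat F_n$ is a step function, summation gives the second identity.

#### 4.2.2. The last crossing

Put

$$D=F_1-F_0,\qquad M=R_0\vee R_1,\qquad \nu=Q_1-Q_0 .$$

The order of the triples is arbitrary and $D$ vanishes on $(-\infty,0)$. It is therefore enough to fix $x\ge0$ and prove that $M(x)D(x)\le K_n$. We go back from $x$ to the right end of the Borel set

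$$\Sigma=\{s\le x:\ D(s)\le0\ \text{ or }\ R_1(s)\le R_0(s)\},$$

which contains all negative numbers.

First,

$$M(s)\,D(s)_+\le\nu(A_s)_+\qquad\text{for } s\in\Sigma. \tag{6}$$

This is clear if $D(s)\le0$. Otherwise $R_1(s)\le R_0(s)=M(s)$, and (5) gives, at the point $s$,

$$MD=(1-F_0)R_0-(1-F_1)R_0\le(1-F_0)R_0-(1-F_1)R_1=\nu(A_s).$$

Next, let $m$ be the finite positive measure defined by $m([a,b))=M(a)-M(b)$. Since $M$ is left-continuous and $D$ is right-continuous, integration by parts gives, for $s<x$,

$$M(x)D(x)=M(s+)D(s)+\int_{(s,x]}M\,dF_1-\int_{(s,x]}M\,dF_0-\int_{(s,x)}D\,dm .$$

The first term on the right is at most $M(s)D(s)_+$. By the definition of $\Sigma$, on $(-\infty,x]$ we have

$$M\le R_1+\mathbf 1_\Sigma,\qquad M\ge R_0,\qquad -D\le\mathbf 1_\Sigma .$$

Insert these bounds in the three integrals, in this order, and use (5). With the finite measure $\mu=dF_1+m$, we obtain

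$$M(x)D(x)\le M(s)D(s)_++\nu(B_{s,x})+\mu\big(\Sigma\cap(s,x]\big). \tag{7}$$

This inequality also holds, trivially, for $s=x$.

#### 4.2.3. Conclusion

Let $s\in\Sigma$. Since $A_s$ and $B_{s,x}$ are disjoint, (6) and (7) yield

$$M(x)D(x)\le\max\big\{\nu(B_{s,x}),\ \nu(A_s\cup B_{s,x})\big\}+\mu\big(\Sigma\cap(s,x]\big).$$

The maximum is at most $K_n$, because

$$B_{s,x}=\big\{V\in(s,x]\cap[0,\infty)\big\},\qquad A_s\cup B_{s,x}=\{-1-s_+<V\le x\}.$$

Let $c=\sup\Sigma$. If $c\in\Sigma$, take $s=c$, and the $\mu$ term vanishes. Otherwise let $s$ increase to $c$ within $\Sigma$. The $\mu$ term is then at most $\mu((s,c))$, which tends to $0$. In both cases $M(x)D(x)\le K_n$. □

### 4.3. Proof of Theorem 4

#### 4.3.1. Control of the mean

By Jensen's inequality,

$$\mathbb E\Delta_n\le\mathbb E\sup_I\Big|\sum_{i=1}^n\mathbf 1_I(V_i)-\sum_{i=n+1}^{2n}\mathbf 1_I(V_i)\Big| .$$

Give the sign $+1$ to $V_1,\dots,V_n$ and the sign $-1$ to $V_{n+1},\dots,V_{2n}$. Sort the $2n$ values, breaking ties uniformly at random, and let $S_j$ be the sum of the first $j$ signs. By exchangeability, $(S_0,\dots,S_{2n})$ is uniformly distributed over the $\binom{2n}{n}$ paths from $0$ to $0$ with steps $\pm1$.

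The values lying in an interval have consecutive ranks, so the supremum above is at most $\max_jS_j-\min_jS_j$. For an integer $a\ge1$, reflection after the first visit to $a$ matches the paths that reach $a$ with the $\binom{2n}{n+a}$ paths from $0$ to $2a$. By symmetry,

$$\mathbb E\Delta_n\le2\,\mathbb E\max_jS_j=2\sum_{a=1}^n\frac{\binom{2n}{n+a}}{\binom{2n}n}\le\frac{4^n}{\binom{2n}n}\le2\sqrt n . \tag{8}$$

The last inequality follows by induction. It is an equality for $n=1$, and passing from $n$ to $n+1$ multiplies its left side by $(2n+2)/(2n+1)\le\sqrt{(n+1)/n}$.

#### 4.3.2. Control of the deviations

We use two textbook facts.

* *Hoeffding's lemma* [6]. If $\xi$ is centered and takes its values in an interval of length $1$, then $\mathbb Ee^{t\xi}\le e^{t^2/8}$ for all real $t$.
* *Doob's maximal inequality.* If $(U_k)_{k\le n}$ is a nonnegative submartingale and $b>0$, then $\mathbb P(\max_{k\le n}U_k\ge b)\le\mathbb EU_n/b$.

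Consider the martingale $N_k=\mathbb E(\Delta_n\mid V_1,\dots,V_k)$, $0\le k\le n$. By (8), $N_0\le2\sqrt n$. The summands of index greater than $k$ in $\Delta_n$ are centered and independent of $V_1,\dots,V_k$, so Jensen's inequality gives $N_k\ge\Delta_k$.

Changing one $V_i$ changes $\Delta_n$ by at most $1$. By independence, given $V_1,\dots,V_{k-1}$, the centered increment $N_k-N_{k-1}$ therefore lies in an interval of length $1$. Applying Hoeffding's lemma conditionally $n$ times gives $\mathbb Ee^{t(N_n-N_0)}\le e^{nt^2/8}$.

For $u>0$ and $t=4u/\sqrt n$, Doob's inequality applied to $e^{t(N_k-N_0)}$ now yields

$$\mathbb P\Big(\max_{k\le n}\Delta_k\ge(2+u)\sqrt n\Big)\le\mathbb P\Big(\max_{k\le n}(N_k-N_0)\ge u\sqrt n\Big)\le e^{nt^2/8-tu\sqrt n}=e^{-2u^2}.$$

This proves the theorem for $\lambda>2$. For $\lambda\le2$ the stated bound equals $1$. □

### 4.4. Proof of the LIL (Corollary 1)

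Let $T_n=n\|(R\vee\widehat R_n)(\widehat F_n-F)\|_\infty$ and fix $\theta>1$. For large $j$, put $n_j=\lceil\theta^j\rceil$ and $\lambda_j=2+\theta\sqrt{(\ln\ln n_j)/2}$. By (3),

$$\mathbb P\Big(\max_{k\le n_j}T_k\ge\lambda_j\sqrt{n_j}\Big)\le(\ln n_j)^{-\theta^2},$$

which is summable in $j$. By the Borel–Cantelli lemma, almost surely $T_n<\lambda_j\sqrt{n_j}$ whenever $n_{j-1}<n\le n_j$ and $j$ is large. Since $n_j/n_{j-1}\to\theta$, we get $\limsup T_n/\sqrt{2n\ln\ln n}\le\theta^{3/2}/2$ almost surely. Now let $\theta$ decrease to $1$ along a sequence. □

## 5. CONCLUSION

### 5.1. Estimated weight and confidence bands

Since $1-\widehat G_n\le\widehat R_n$, Theorem 2 shows that Theorem 1 remains true with the estimator $\widehat G_n$ of (1) in place of $G$. The closest earlier result we know of is [5, Lemma 4]. It uses as weight the empirical proportion at risk at a fixed horizon, and its leading exponent is $-\lambda^2/2$.

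Theorem 2 also gives a band that can be computed from the data. For $0<\alpha<1$, with probability at least $1-\alpha$,

$$|\widehat F_n(x)-F(x)|\le\frac{2+\sqrt{\tfrac12\ln(1/\alpha)}}{\sqrt n\,\widehat R_n(x)}\qquad\text{for all } x\le\max_{i\le n}W_i .$$

The denominator is positive on this range, because the only zero factor in (1) is that of rank $n$.

### 5.2. The constants

The constant $8$ can be lowered by quoting a sharp result for uncensored data. Extending [9], Reeve [12, Corollary 2] proved that the empirical distribution function of any i.i.d. real sample satisfies

$$\mathbb P\big(\sqrt n\,\sup(F_n-F)>\xi\big)\le e^{-2\xi^2}\qquad\text{for all }\xi\ge0 .$$

The statistic $\Delta_n/n$ is at most the sum of the two one-sided suprema. Applying Reeve's bound to $(V_i)$ and $(-V_i)$ and integrating in $\xi$ gives $\mathbb E\Delta_n\le\sqrt{\pi n/2}$ in place of (8). In (3), the shift $2$ then becomes $\sqrt{\pi/2}$, and $8$ becomes $2\sqrt{2\pi}<5.02$.

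It is asked in [1, Remark 4] whether the right-hand side of (2) can be replaced by $2e^{-2\lambda^2}$. We do not settle this, and (4) alone cannot do so. Indeed, when $V(Z_1)$ has a continuous distribution, the tail of the limit law of $\sqrt nK_n$ is equivalent to $8\lambda^2e^{-2\lambda^2}$ as $\lambda\to\infty$ [8].

## REFERENCES

[1] D. BITOUZÉ, B. LAURENT and P. MASSART, A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator, *Ann. Inst. H. Poincaré Probab. Statist.* 35 (1999) 735–763.

[2] A. DVORETZKY, J. KIEFER and J. WOLFOWITZ, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, *Ann. Math. Statist.* 27 (1956) 642–669.

[3] A. FÖLDES and L. REJTŐ, A LIL type result for the product limit estimator, *Z. Wahrsch. Verw. Gebiete* 56 (1981) 75–86.

[4] B.V. GNEDENKO and V.S. KOROLYUK, On the maximum discrepancy between two empirical distributions, *Dokl. Akad. Nauk SSSR* 80 (1951) 525–528.

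[5] Y. GOLDBERG, Hoeffding-type and Bernstein-type inequalities for right censored data, arXiv:1903.01991, 2019.

[6] W. HOEFFDING, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963) 13–30.

[7] E.L. KAPLAN and P. MEIER, Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.* 53 (1958) 457–481.

[8] N.H. KUIPER, Tests concerning random points on a circle, *Nederl. Akad. Wetensch. Proc. Ser. A* 63 (1960) 38–47.

[9] P. MASSART, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990) 1269–1283.

[10] C. McDIARMID, On the method of bounded differences, in: *Surveys in Combinatorics*, London Math. Soc. Lecture Note Ser. 141, Cambridge Univ. Press, 1989, pp. 148–188.

[11] A.V. PETERSON, Expressing the Kaplan–Meier estimator as a function of empirical subsurvival functions, *J. Amer. Statist. Assoc.* 72 (1977) 854–858.

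[12] H.W.J. REEVE, A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, arXiv:2403.16651, 2024.

[13] G.A. SATTEN and S. DATTA, The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average, *Amer. Statist.* 55 (2001) 207–210.

[14] M.J. VAN DER LAAN, Efficient and inefficient estimation in semiparametric models, Ph.D. Thesis, University of Utrecht, 1993.

[15] V.N. VAPNIK and A.Ya. CHERVONENKIS, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971) 264–280.

[16] J.A. WELLNER, On an exponential bound for the Kaplan–Meier estimator, *Lifetime Data Anal.* 13 (2007) 481–496.
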